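\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}
\newenvironment{algo}[1]
{\par\medskip\noindent\begin{minipage}{\linewidth}\hrule\smallskip\noindent\textbf{Algorithm} #1\par\smallskip\hrule\smallskip}
{\smallskip\hrule\end{minipage}\par\medskip}

\begin{document}
\title{Greedy Optimization with Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ items in an unknown order and a known submodular function, we want the vector that the greedy algorithm would return. These \emph{greedy problems} include sorting, top-$k$, set maxima and the best basis of a matroid. They are exactly the linear optimization problems whose solution depends only on the order of the weights. Each comparison errs independently with probability $1/3$ and may be repeated.

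We determine the expected number of comparisons needed for \emph{every} greedy problem, up to an absolute constant. For error probability $\delta\le 1/10$, and after deleting the items that never affect the answer, it is
\[
\Theta\Big(n\log\frac1\delta+\sup_\mu\ \Ex_\mu\sum_e\log(1+nu_e)\Big).
\]
Here $\mu$ ranges over distributions on orders, and $u_e$ is the error probability of the best guess of the answer, given the order of all items except $e$. The general algorithm uses exponential precomputation. For a uniformly random order, and for matroids in the worst case, the formula becomes explicit and is attained in polynomial time. In particular we find the complexity of the minimum spanning tree on each individual graph.
\end{abstract}

\section{Introduction}\label{sec:intro}

The greedy algorithm was put in its general form by Edmonds~\cite{Edm70}. Let $E$ be a set of $n$ items, totally ordered by their weights, and let $g$ be a submodular function on the subsets of $E$ with $g(\emptyset)=0$. In the order $x$, item $e$ receives the \emph{label}
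\[
v_e(x)=g(A\cup\{e\})-g(A),\qquad\text{where $A$ is the set of items above $e$.}
\]
The \emph{greedy problem} of $g$ is to compute the vector $v(x)$ when $g$ is known and $x$ is not.

The choice $g(A)=\min(|A|,k)$ asks for the top $k$ items, and a strictly concave function of $|A|$ asks for the sorted order. The rank function of a matroid asks for its best basis, such as a minimum spanning tree. If $g(A)$ counts the members of a given family of sets that meet $A$, we obtain the \emph{set maxima} problem: find the top item of each set. No other linear optimization problem can be solved by comparing weights. If the optimal vertex of a polytope depends only on the order of the (distinct) weights, then it is $v(x)$ for some submodular $g$~\cite{MPSSW09}.
\medskip

\noindent{\it Noise model, and parameters.}
We use the model of Feige, Raghavan, Peleg and Upfal~\cite{FRPU94}. A query asks which of two items is higher, and each answer is wrong with probability $1/3$, independently. An algorithm is \emph{$\delta$-correct} if it returns the right answer with probability at least $1-\delta$ on every order. Its \emph{cost} on an order is its expected number of queries. Throughout, $\delta\le1/10$ and logarithms are binary.

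Sorting solves any problem at cost $O(n\log(n/\delta))$, and much of the work in this model asks when the factor $\log n$ can be reduced. For the maximum it disappears, and for the $k$-th item it becomes $\log\min(k,n-k)$~\cite{FRPU94}. For skylines with $k$ points in fixed dimension, Groz, Mallmann-Trenn, Mathieu and Verdugo~\cite{GMMV} showed that it becomes $\log k$. Their algorithm uses a sample to discard most points and treats the survivors with care. Their lower bound comes from the \emph{null vectors} problem, in which noise hides one of many exceptional entries. We show that, for all greedy problems, these two ideas can be developed until they meet.

The relevant parameter is in general finer than the output size. Let $F$ be any function of the order and let $x$ be drawn from a distribution $\mu$. Write $x-e$ for the order of the items other than $e$, and put
\begin{equation}\label{eq:H}
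u_e=1-\max_a\Pr\big[F(x)=a\mid x-e\big],\qquad
H(\mu)=\Ex\sum_{e\in E}\log(1+nu_e),\qquad H=\sup_\mu H(\mu).
\end{equation}
We call $H$ the \emph{ambiguity} of $F$. Its definition involves neither noise nor algorithms. For a greedy problem we also let
\[
p_e=1-\max_a\Pr[v_e(x)=a]\qquad\text{for a uniformly random order $x$.}
\]
An item is \emph{inert} if its label is the same in all orders. Inert items can be deleted, and we assume that there are none.
\medskip

\noindent{\it Contributions.}
All constants below are absolute, and do not depend on $g$.
\begin{itemize}
\item Every greedy problem has worst-case complexity $\Theta(n\log(1/\delta)+H)$.
\item On a uniformly random order, the best average cost of a $\delta$-correct algorithm for a greedy problem is $\Theta\big(n\log(1/\delta)+\sum_e\log(1+np_e)\big)$.
\item For every matroid, this last expression is also the worst-case complexity.
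\item The lower bound $(H(\mu)-n)/20$ on the average cost under $\mu$ holds for every function $F$, greedy or not.
\end{itemize}
The first three statements form Theorem~\ref{thm:main}. The algorithms for the second and third run in expected polynomial time, given an oracle for $g$. The algorithm for the first is efficient only in its number of queries. Figure~\ref{fig:table} lists some consequences. For instance, on \emph{every} simple 3-edge-connected graph, a minimum spanning tree costs as much as sorting the edges. Corollary~\ref{cor:sky} gives an application to skylines with one noisy attribute.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
problem & worst order & uniformly random order\\\hline
any greedy problem & $H$ & $\sum_e\log(1+np_e)$\\
best basis of any matroid & $\sum_e\log(1+np_e)$ & the same\\
maxima of disjoint groups of sizes $n_i\ge2$ & $\sum_i n_i\log(n/n_i)$ & the same\\
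minimum spanning tree, $n$ edges & $\sum_e\log(n/s_e)$ & the same\\
maxima of all prefixes of a list & $n\log n$ & $n$\\\hline
\end{tabular}
\caption{The complexity is $\Theta(n\log(1/\delta)+\text{entry})$. For an edge $e$, the number $s_e$ is the size of the larger of its parallel class and its series class.}\label{fig:table}
\end{figure}

\noindent{\it Technical core.}
The general algorithm reads the items in random batches of doubling size. It keeps a sorted list of the items that may have an unusual label, and one comparison decides whether a new item belongs to that list. Filtering by a sample is a classical idea~\cite{Cla95,KKT95}. The difficulty is to decide how often to repeat each comparison. The right number depends both on the item and on the current list (Remark~\ref{rem:adaptive}), and we obtain it from the minimax theorem.

To bound the resulting cost, we turn the algorithm's own list into a hard input: put the list on top and shuffle the other items below it. If it is difficult to predict which item will join the list next, then it is also difficult to tell whether an item of the previous batch is missing from it. This is Lemma~\ref{lem:key}. The lower bound rests on a Kraft-type inequality (Lemma~\ref{lem:kraft}), which says that a correct algorithm cannot be close to overlooking many different items of one input.
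\medskip

\noindent{\it Related work.}
The tight bounds we know of for noisy comparisons concern particular problems. Besides~\cite{FRPU94} and the skyline bounds of~\cite{GM15,GMMV}, they include the leading constant for sorting~\cite{GX23}. The third row of Figure~\ref{fig:table} is the comparison counterpart of the null vectors bound of~\cite{GMMV}, with arbitrary group sizes. That paper also asks for lower bounds when the input is known up to a permutation, in the spirit of~\cite{ABC17}, and this led us to the random-order statement. With noisy samples of the weights in place of comparisons, Chen, Gupta and Li~\cite{CGL16} find an approximately optimal basis of a matroid of rank $r$ from $O(n\log(r/\delta))$ samples, at constant accuracy. In our model the rank does not determine the complexity. One large group together with $\sqrt n$ pairs has rank $\sqrt n+1$, yet it costs only $\Theta(n\log(1/\delta))$.

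For noisy queries to \emph{bits} there are results on whole classes of functions. Kenyon and King~\cite{KK94} give an upper bound for DNFs of small width. Gu, Li and Xu~\cite{GLX25} prove that linear total influence forces $\Omega(n\log n)$ queries, and pursue general lower bounds in~\cite{GLX26}. Our lower bound is in the same spirit, since $u_e$ is a conditional influence. The main new point is that such a bound is tight for every greedy problem.

Without noise, $O(n)$ expected comparisons suffice for the maxima of $O(n)$ sets~\cite{GKKS93} and for minimum spanning trees~\cite{KKT95}. For these problems our bounds therefore give the overhead caused by noise.
\medskip

\noindent{\it Organization.}
Section~\ref{sec:prelim} collects subroutines and facts about labels. Section~\ref{sec:random} treats random orders and matroids, and Section~\ref{sec:worst} gives the general algorithm. Section~\ref{sec:LB} proves the lower bound and combines the results. Auxiliary proofs are in the appendices.

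\section{Preliminaries}\label{sec:prelim}

We use four subroutines. The first two are standard.

\begin{theorem}[\cite{FRPU94}]\label{thm:frpu}
Let $\eta\le1/2$. With error probability at most $\eta$, \alg{NoisySort} sorts $m$ items using $O(m\log(m/\eta))$ queries, and \alg{NoisySearch} inserts an item into a sorted list of $m$ items using $O(\log(m/\eta))$ queries. These counts hold in every run.
\end{theorem}

The third is Wald's sequential test~\cite{Wald47}. For positive integers $\alpha$ and $\beta$, $\alg{Test}(\alpha,\beta)$ repeats one query and tracks the number $S$ of answers ``yes'' minus the number of answers ``no''. It accepts when $S=\beta$ and rejects when $S=-\alpha$.

\begin{lemma}\label{lem:test}
If the true answer is yes, $\alg{Test}(\alpha,\beta)$ errs with probability at most $2^{-\alpha}$ and has cost at most $3\beta$. If it is no, the test errs with probability at most $2^{-\beta}$ and has cost at most $3\alpha$.
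\end{lemma}
\begin{proof}
In the first case $2^{-S}$ is a martingale and $S$ has drift $1/3$. Apply optional stopping. The second case is symmetric.
\end{proof}

The fourth adapts the tournament of~\cite{FRPU94} to matroids. Recall that an item is in the greedy basis exactly when it is not spanned by the items above it. The proof is in the appendix.

\begin{lemma}\label{lem:tour}
Let $r\ge1$ and $\eta\le 1/2$. Given a matroid of rank at most $r$ on $m$ items, \alg{Tournament} makes $O(m\log(r/\eta))$ queries and returns at most $r$ items. With probability at least $1-\eta$ they include the greedy basis.
\end{lemma}

We now turn to labels. For $A\subseteq E\setminus\{e\}$ let $h_e(A)=g(A\cup\{e\})-g(A)$. Submodularity says that $h_e$ is non-increasing. Thus $e$ is inert exactly when $h_e(\emptyset)=h_e(E\setminus\{e\})$. In that case adding $e$ to any set changes $g$ by the same amount, so deleting $e$ does not affect any other $h_f$.

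\begin{lemma}\label{lem:kernel}
If two orders $x,x'$ agree on a set $K$, and $v_e(x)=v_e(x')$ for all $e\notin K$, then $v(x)=v(x')$.
\end{lemma}
\begin{proof}
We first recall the optimality of the greedy vector~\cite{Edm70}. By submodularity, $\sum_{e\in A}v_e(x')\le g(A)$ for all $A$, with equality if $A$ is a prefix of $x'$. Let $w$ be a weight vector inducing $x$, with values $w_{(1)}>\dots>w_{(n)}$, and let $A_i$ be the top $i$ items of $x$. Summation by parts gives
\[
\langle w,v(x)-v(x')\rangle=\sum_{i<n}\big(w_{(i)}-w_{(i+1)}\big)\Big(g(A_i)-\sum_{e\in A_i}v_e(x')\Big)\ge0,
\]
with equality only if $v(x)=v(x')$. Choose weights $w'$ that induce $x'$ and equal $w$ on $K$. Symmetrically, $\langle w',v(x')-v(x)\rangle\ge0$. The two quantities add up to $\langle w-w',v(x)-v(x')\rangle=0$, so both vanish.
\end{proof}

Taking $K=E\setminus\{e\}$ shows that moving $e$ changes $v$ exactly when it changes $v_e$. So for a greedy problem we may replace $F$ by $v_e$ in the definition of $u_e$. We also note that for set maxima the labels determine all the maxima: if $v(x)=v(x')$, the maxima under $x'$ have the same total $w$-weight as those under $x$, so they are the same items.

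The \emph{profile} of $e$ in $x$ is the sequence $c_0\ge\dots\ge c_{n-1}$, where $c_i$ is the value of $h_e$ on the top $i$ items of $x-e$. Let $q_e(x)\ge1$ be $n$ minus the length of its longest constant run. This run omits at most $q_e$ entries at each end, so
\begin{equation}\label{eq:flat}
\text{the entries $c_i$ with $q_e\le i\le n-1-q_e$ are all equal.}
\end{equation}
Under the uniform distribution $nu_e=q_e$, and hence $H(\unif)=\Ex\sum_e\log(1+q_e)$. The next lemma, proved in the appendix, uses only that $h_e$ is non-increasing and not constant.

\begin{lemma}\label{lem:BT}
For a uniformly random order, $\frac1{50}\log(1+np_e)\le\Ex\log(1+q_e)\le\log(1+np_e)$.
\end{lemma}

\section{Random Orders and Matroids}\label{sec:random}

Both algorithms of this section use repeated squaring, as in~\cite{Chan96,GMMV}. Put $k_0=\lceil1/\delta\rceil$ and $k_{j+1}=k_j^2$, so that $\sum_j1/k_j\le2\delta$. If $j$ is the least index with $k_j\ge q$, then
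\begin{equation}\label{eq:square}
\sum_{i\le j}\log k_i=O\big(\log(1/\delta)+\log q\big).
\end{equation}
The first algorithm removes items from both ends of the order until the others become inert.

\begin{algo}{$\alg{Peel}(g,\delta)$ \quad (see Theorem~\ref{thm:peel})}
Start with $U=E$. For $j=0,1,\dots$, while $U\ne\emptyset$, do the following with error parameter $1/k_j$ in every call.
\begin{enumerate}
\item If $|U|\le2k_j$, sort $U$, output its labels and stop.
\item Find the set $T$ of the top $k_j$ items of $U$, and the set $Z$ of the bottom $k_j$ items of $U\setminus T$, by \alg{Tournament} on a uniform matroid. Sort both sets and output their labels.
\item Replace $U$ by $U\setminus(T\cup Z)$, and $g$ by the function $A\mapsto g(A\cup T)-g(T)$ on subsets of the new $U$.
\item Output the labels of the items that are now inert, and delete them from $U$.
\end{enumerate}
\end{algo}

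\begin{theorem}\label{thm:peel}
Every greedy problem has a $\delta$-correct algorithm whose cost on each order $x$ is $O\big(n\log(1/\delta)+\sum_e\log q_e(x)\big)$. Its average cost is therefore $O(n\log(1/\delta)+H(\unif))$. It runs in expected polynomial time, given an oracle for $g$.
\end{theorem}
\begin{proof}
There are at most four calls per stage, so all calls of \alg{Peel} succeed with probability at least $1-8\delta$. Assume that they do. Steps 3 and 4 preserve the labels of the remaining items, so the output is correct.

Consider the profile of a remaining item $e$ in the current problem. Step 3 removes its first $k_j$ and last $k_j$ entries. Deleting an inert item removes one of two equal neighbouring entries. Hence the profile is always a subsequence of the original one, and after step 3 its entries have original indices between $k_j$ and $n-1-k_j$. By~\eqref{eq:flat}, $e$ is gone by the end of the first stage with $k_j\ge q_e(x)$. Stage $j$ makes $O(\log k_j)$ queries per item of $U$, so~\eqref{eq:square} gives the claimed count. A restart argument, given in the appendix, controls the cost of runs in which a call fails.
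\end{proof}

For a matroid $M$, the quantities $q_e$ of a random order can guide the algorithm on any input. Here the inert items are the loops and coloops. Recall that the complement of the greedy basis is the greedy basis of the dual $M^*$ in the reversed order.

\begin{algo}{$\alg{Basis}(M,\delta)$ \quad (see Theorem~\ref{thm:basis})}
\begin{enumerate}
\item Draw a uniformly random order $\sigma$, without any query. Let $\ell_e$ be the number of ones in the profile of $e$ in $\sigma$, so that $q_e(\sigma)=\min(\ell_e,n-\ell_e)$.
\item For each $e$, let $j$ be least with $k_j\ge q_e(\sigma)$. Put $e$ in the class $C_j^+$ if $\ell_e\le n/2$, and in $C_j^-$ otherwise.
\item With $r=k_j+1$ and $\eta=1/k_j$, run \alg{Tournament} on each restriction $M|C_j^+$, and on each $M^*|C_j^-$ with all comparisons reversed. Let $K$ be the set of returned items.
\item Sort $K$ with error $\delta$. Let $I=\bigcup_jC_j^-\setminus K$. Output $I$ together with the greedy basis of $(M/I)|K$.
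\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:basis}
\alg{Basis} errs with probability at most $5\delta$, runs in polynomial time given an independence oracle, and has cost $O(n\log(1/\delta)+H(\unif))$ on every order.
\end{theorem}
\begin{proof}
Item $e$ is spanned by the top $\ell_e$ items of $\sigma-e$, and hence by the top $\ell_e+1$ items of $\sigma$. The same argument applies in the dual. So for every $r$,
\begin{equation}\label{eq:rank}
\operatorname{rank}_M\{e:\ell_e\le r\}\le r+1,\qquad \operatorname{rank}_{M^*}\{e:n-\ell_e\le r\}\le r+1,
\end{equation}
and the calls in step 3 are legitimate. All calls succeed with probability at least $1-5\delta$. Let $B$ be the true greedy basis. The set $B\cap C_j^+$ lies in the greedy basis of $M|C_j^+$, and hence in $K$. Dually, $C_j^-\setminus B\subseteq K$. Therefore $B\setminus K=I$, and step 4 returns the best basis with this property, which is $B$.

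Let $W=\sum_j(|C_j^+|+|C_j^-|)\log k_j$. By~\eqref{eq:square}, $\Ex W=O(n\log(1/\delta)+H(\unif))$. Step 3 makes $O(W)$ queries. The classes with $k_j\le\sqrt{|K|}$ contribute $O(\sqrt{|K|})$ items to $K$. Unless $|K|=O(1)$, at least half of $K$ thus comes from classes with $\log k_j>\frac12\log|K|$. Hence $|K|\log(|K|/\delta)=O(W)$, which pays for step 4.
\end{proof}

\section{Greedy Problems in the Worst Case}\label{sec:worst}

Let $a_e$ be a median of the label of $e$ in a uniformly random order. Call $e$ \emph{high} in $x$ if $v_e(x)>a_e$, and \emph{low} if $v_e(x)<a_e$. By Lemma~\ref{lem:kernel}, it is enough to find and sort a set that contains all high and all low items.

The two tasks are symmetric. The function $g^*(A)=g(E\setminus A)-g(E)$ is submodular, and its labels in the reversed order are $-v_e(x)$. It has the same ambiguity as $g$, and its high items, for the medians $-a_e$, are the low items of $g$. We therefore describe how to find the high items.

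\subsection{Filtering Without Noise}

Let $L$ be a list of items sorted according to $x$. An item $e\notin L$ \emph{passes} $L$ if
\[
h_e(\{f\in L: f\text{ is above }e\})>a_e.
\]
Since $h_e$ is non-increasing, passing has three properties.
\begin{itemize}
\item[(a)] A high item passes every list.
\item[(b)] An item that passes $L$ passes every sublist of $L$.
\item[(c)] At most one comparison decides whether $e$ passes $L$. Either the position of $e$ is irrelevant, or $e$ passes exactly when it is above the last item of the shortest prefix $P$ of $L$ with $h_e(P)\le a_e$.
\end{itemize}

Let $J=\lceil\log n\rceil$, $\rho_0=2^{-J}$, and $\rho_i=2^{i-1-J}$ for $1\le i\le J$. Independently, give each item a batch number $b_e$, equal to $i$ with probability $\rho_i$. The \emph{ideal lists} start with $L_0=\emptyset$, and $L_{i+1}$ consists of $L_i$ and all items of batch $i$ that pass $L_i$, sorted according to $x$. By (a), $L_{J+1}$ contains every high item.

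\subsection{Choosing the Confidence of Each Test}

A \emph{table} $t$ assigns a number $t(e,i,L)\in[0,\log n]$ to each item $e$, batch $i$ and ordered list $L$ not containing $e$. Think of this as spending $t$ queries in order to miss a passing item with probability only $2^{-t}$. We combine the two concerns in
\[
\Psi(t,x)=\Ex\sum_e\Big(t_e+n2^{-t_e}\cdot\mathbf 1[e\text{ passes }L_{b_e}]\Big),\qquad t_e=t(e,b_e,L_{b_e}),
\]
where the expectation is over the batches.

Suppose for now that $x$ has a known distribution $\mu$, independent of the batches. Define
\[
\lambda(e,i,L)=\Pr[e\text{ passes }L\mid L_i=L,\ b_e\ge i],
\]
with value $0$ if the condition has probability zero. Let $\mu_i$ be the distribution of the order $y$ that begins with $L_i$ and continues with the other items in uniformly random order.

\begin{lemma}\label{lem:key}
For $1\le i\le J$,
\[
\sum_e\Ex\Big[\log\big(1+n\rho_{i-1}\lambda(e,i,L_i)\big)\ \Big|\ b_e\ge i\Big]\le4H(\mu_i).
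\]
\end{lemma}
\begin{proof}
Fix $e$, and let $u_e$ refer to $\mu_i$. Twice we use the inequality
\begin{equation}\label{eq:conc}
\log(1+sz)\ge s\log(1+z)\qquad(0\le s\le1,\ z\ge0).
\end{equation}
Let $L'$ be the list $L_i$ with $e$ removed if present, and let $\sigma$ be the order that $y$ induces on the items outside $L'\cup\{e\}$. The pair $(L',\sigma)$ determines $y-e$. So if $u'=1-\max_a\Pr[v_e(y)=a\mid L',\sigma]$, then $u_e\ge\Ex[u'\mid y-e]$. Jensen's inequality gives $\Ex\log(1+nu_e)\ge\Ex\log(1+nu')$.

\smallskip\noindent\emph{Step 1: two possible labels.}
For each value $L$ of $L'$, put
\[
z(L)=\Pr[e\in L_i\text{ and $e$ passes }L\mid L'=L],\qquad w(L)=\Pr[e\notin L_i\mid L'=L].
\]
Given $L'=L$, the order $\sigma$ is uniform and independent of both events. On the first event, $e$ is high in $y$. On the second, $e$ takes a uniformly random position in $\sigma$. Let $r(L,\sigma)$ be the fraction of these positions at which $e$ is not high.

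In a uniformly random order of $E$, the item $e$ is not high with probability at least $1/2$. Moving $L$ to the top of that order can only lower the label of $e$. Hence $\Ex_\sigma r(L,\sigma)\ge1/2$. Since $u'\ge\min(z,wr)\ge r\min(z,w)$, inequality~\eqref{eq:conc} yields
\begin{equation}\label{eq:step1}
\Ex\log(1+nu_e)\ge\frac12\sum_LP(L)\log\big(1+n\min(z(L),w(L))\big),\qquad P(L)=\Pr[L'=L].
\end{equation}

\noindent\emph{Step 2: moving $e$ to the previous batch.}
Let $Q(L)=\Pr[L_i=L\mid b_e\ge i]$ and $\lambda=\lambda(e,i,L)$. As $\Pr[b_e\ge i]\ge1/2$, we have $P(L)w(L)\ge Q(L)/2$.

Now fix $x$ and the batches of the other items. Suppose that with $b_e\ge i$ we get $L_i=L$ and $e$ passes $L$. This happens with probability $\lambda Q(L)$. Change $b_e$ to $i-1$. The list $L_{i-1}$ does not change, so neither does the fate of the other items of batch $i-1$. By (b), $e$ passes $L_{i-1}$. The new $L_i$ is therefore $L$ with $e$ inserted. This proves $P(L)z(L)\ge\rho_{i-1}\lambda Q(L)$.

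Let $s=Q(L)/(2P(L))$. The two bounds give $s\le w(L)\le1$ and $\min(z(L),w(L))\ge s\rho_{i-1}\lambda$. By~\eqref{eq:conc}, the right side of~\eqref{eq:step1} is at least $\frac14\sum_LQ(L)\log(1+n\rho_{i-1}\lambda)$. Summing over $e$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:table}
Let $D=4H+5n$. There is a table $t$ with $\Psi(t,x)\le D$ for every order $x$.
\end{lemma}
\begin{proof}
The tables form a cube, and $\Psi$ is continuous and convex in $t$. By the minimax theorem~\cite{Sion58}, it suffices to find for each $\mu$ a table with $\Ex_{x\sim\mu}\Psi(t,x)\le D$.

Take $t=\max(0,\log(n\lambda))$ in each entry. Then $t+n\lambda2^{-t}\le1+\log(1+n\lambda)$. The law of $(x,L_i)$ is the same given $b_e=i$ as given $b_e\ge i$, so
\[
\Ex_{x\sim\mu}\Psi(t,x)\le n+\sum_{i=0}^J\rho_i\sum_e\Ex\big[\log(1+n\lambda(e,i,L_i))\mid b_e\ge i\big].
\]
The term $i=0$ is at most $\rho_0n\log(1+n)\le n$. For $i\ge1$, use $\log(1+n\lambda)\le\log(1+n\rho_{i-1}\lambda)+\log(1/\rho_{i-1})$. By Lemma~\ref{lem:key}, the inner sum is then at most $4H+n\log(1/\rho_{i-1})$. Finally, $\sum_{i\ge1}\rho_i\log(1/\rho_{i-1})\le\sum_{j\ge1}(j+1)2^{-j}=3$.
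\end{proof}

\subsection{Algorithm and Bound}

The table depends only on $g$. It solves a convex program of exponential size and is found without any query.

\begin{algo}{$\alg{Filter}(g,\delta)$ \quad (see Theorem~\ref{thm:upper})}
Let $t$ be the table of Lemma~\ref{lem:table}. Draw the batches and set $L=\emptyset$. For $i=0,\dots,J$:
\begin{enumerate}
\item For each $e$ in batch $i$, decide whether $e$ passes $L$. If (c) calls for a comparison, use $\alg{Test}(\alpha,\beta)$ with $\alpha=\lceil t(e,i,L)+\log(D/(n\delta))\rceil$ and $\beta=\lceil\log(n/\delta)\rceil$.
\item Insert all accepted items into $L$ by \alg{NoisySearch}, with error $\delta/n$ each.
\end{enumerate}
Return $L$.
\end{algo}

\begin{algo}{$\alg{NoisyGreedy}(g,\delta)$ \quad (see Theorem~\ref{thm:upper})}
\begin{enumerate}
\item Run $\alg{Filter}(g,\delta)$, and run $\alg{Filter}(g^*,\delta)$ with all comparisons reversed.
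\item Sort the union $K$ of the two lists, with error $\delta$.
\item Output $v(x')$ for any order $x'$ that agrees with this order on $K$ and has $v_e(x')=a_e$ for all $e\notin K$. If there is none, output anything.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Every greedy problem has a $\delta$-correct algorithm of cost $O(n\log(1/\delta)+H)$ on every order.
\end{theorem}
\begin{proof}
Fix $x$. Until some subroutine makes a mistake, \alg{Filter} builds the ideal lists. The probability that the first mistake is a false rejection is thus at most
\[
\frac{n\delta}{D}\ \Ex\sum_e2^{-t_e}\mathbf 1[e\text{ passes }L_{b_e}]\le\frac{\delta}{D}\,\Psi(t,x)\le\delta.
\]
False acceptances and failed searches each contribute at most $\delta$. So \alg{NoisyGreedy} makes a mistake with probability at most $7\delta$. If it makes none, then $K$ contains all high and low items, and $x$ is a valid choice in step 3. By Lemma~\ref{lem:kernel}, every valid choice gives $v(x)$.

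We next count the queries made up to the end of the first mistaken call, or in the whole run if there is none. By Lemma~\ref{lem:test}, an item that does not pass costs $O(t_e+\log(D/(n\delta)))$. An item that passes costs $O(\log(n/\delta))$, including its insertion and its share of the final sort. Since $t+n2^{-t}\ge\log n$ for all $t$, we have $\Ex|L_{J+1}|\cdot\log n\le\Psi(t,x)\le D$. Also $\Ex\sum_et_e\le D$ and $n\log(D/n)\le D$. The expected count is therefore at most $R=O(D+n\log(1/\delta))$.

To finish, run \alg{NoisyGreedy} with parameter $\delta/14$, and start afresh whenever an attempt exceeds ten times the corresponding bound $R$. An attempt is abandoned with probability at most $1/10+\delta/2\le0.15$, and gives a wrong output with probability at most $\delta/2$. The resulting algorithm has cost $O(R)$ and error at most $\delta/1.7$.
\end{proof}

\begin{remark}\label{rem:adaptive}
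The conditioning on $x-e$ in~\eqref{eq:H} cannot be dropped. Split the items into $\log n$ equal blocks. For each $e$, ask for the maximum of the set formed by $e$ and all the other blocks. At constant error this costs $O(n)$: find the top item, sort its block, and insert the top item of the remaining blocks. Now let the input have a random block on top, in otherwise uniform order. Every item then misses its most likely label with probability $\Omega(1/\log n)$, so unconditional probabilities would predict a cost of $n\log n$. The algorithm has to learn from its list which items deserve many queries.
\end{remark}

\section{Lower Bound}\label{sec:LB}

In this section $F$ is an arbitrary function of the order. Fix a $\delta$-correct algorithm for $F$, and let $T_e$ be the number of its queries that involve $e$.

\begin{lemma}\label{lem:kraft}
Let $y$ be an order and $S\subseteq E$. Suppose that for each $e\in S$ there are an order $x^e$ and an integer $t_e\ge0$ such that $x^e-e=y-e$, $F(x^e)\ne F(y)$, and $\Pr[T_e>t_e]\le1/10$ on input $x^e$. Then $\sum_{e\in S}2^{-t_e}\le1/2$.
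\end{lemma}
\begin{proof}
Run the algorithm on $y$. Let $\Lambda_e$ be the likelihood ratio of $x^e$ against $y$ for the answers to the first $t_e$ queries that involve $e$ (or to all of them, if there are fewer). It is a product of at most $t_e$ factors from $\{1/2,1,2\}$, each with conditional mean $1$. So $\Lambda_e$ is the final value of a martingale, with $\Ex\Lambda_e=1$ and $\Lambda_e\le2^{t_e}$. In particular $\Var\Lambda_e\le2^{t_e}$.

Let $Z=\sum_{e\in S}2^{-t_e}\Lambda_e$ and $m=\Ex Z=\sum_{e\in S}2^{-t_e}$. A query changes at most two terms of $Z$. The square of an increment of $Z$ is thus at most twice the sum of the squared increments of the terms. Martingale increments are orthogonal, so
\[
\Var Z\le2\sum_{e\in S}4^{-t_e}\Var\Lambda_e\le2m.
\]

Let $\mathcal E$ be the event that the algorithm halts with an output other than $F(y)$, so that $\Pr[\mathcal E]\le0.1$. Comparisons that do not involve $e$ have the same true outcome in $y$ and in $x^e$. Hence $\Ex[\Lambda_e\mathbf 1_{\mathcal E}]$ is at least the probability, on input $x^e$, of returning $F(x^e)$ with $T_e\le t_e$. That probability is at least $0.8$. By Cauchy--Schwarz,
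\[
0.8m\le\Ex[Z\mathbf 1_{\mathcal E}]\le0.1m+\sqrt{0.2m},
\]
which gives $m\le20/49$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every function $F$ and every $\delta$-correct algorithm for it:
\begin{enumerate}
\item[(i)] the average cost under any distribution $\mu$ is at least $(H(\mu)-n)/20$;
\item[(ii)] if $n'$ items of an order $x$ can each be moved so as to change $F$, then the cost on $x$ is at least $n'\log(1/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $y\sim\mu$, and assume that the average cost $T$ is finite. For an item $e$ and a possible value $\varphi$ of $y-e$, let $\tau=\Ex[T_e\mid y-e=\varphi]$ and $t_e=\lfloor10\tau\rfloor$. Choose an order $x^e$, depending only on $e$ and $\varphi$, with $x^e-e=\varphi$ and on which $T_e$ has mean at most $\tau$. By Markov's inequality, $\Pr[T_e>t_e]\le1/10$ on $x^e$.

For each $y$, apply Lemma~\ref{lem:kraft} to $S=\{e:F(x^e)\ne F(y)\}$. Given $y-e$, the item $e$ lies in $S$ with probability at least $u_e$. Averaging over $y$ gives $\Ex\sum_eu_e2^{-t_e}\le1/2$. Since $\log(1+nu)\le t+nu2^{-t}/\ln2$ for all $t\ge0$,
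\[
H(\mu)\le\Ex\sum_et_e+n\le10\sum_e\Ex T_e+n=20T+n.
\]

(ii) This is the usual change of measure. Suppose that moving $e$ turns $x$ into an order with a different answer. Each query involving $e$ adds at most $1/3$ bit to the Kullback--Leibler divergence between the runs on the two inputs, and other queries add nothing. The divergence between the outputs is at least $(1-2\delta)\log\frac{1-\delta}{\delta}$. For $\delta\le1/10$ this gives $\Ex T_e\ge2\log(1/\delta)$ on $x$. Sum over $e$ and divide by two.
\end{proof}

\subsection{Tight Bounds}

\begin{theorem}\label{thm:main}
Consider a greedy problem on $n$ items, none of them inert, and let $\delta\le1/10$. Among $\delta$-correct algorithms:
\begin{enumerate}
\item[(i)] the optimal worst-case cost is $\Theta(n\log(1/\delta)+H)$;
\item[(ii)] the optimal average cost on a uniformly random order is $\Theta\big(n\log(1/\delta)+\sum_e\log(1+np_e)\big)$;
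\item[(iii)] if $g$ is the rank function of a matroid, the optimal worst-case cost is also given by \textup{(ii)}.
\end{enumerate}
\end{theorem}
\begin{proof}
An item that is not inert has different labels at the top and at the bottom, so Theorem~\ref{thm:lower}(ii) applies to every order with $n'=n$. Together with part (i) of that theorem, this shows that the average cost under any $\mu$ is $\Omega(n\log(1/\delta)+H(\mu))$. The upper bounds are Theorems~\ref{thm:upper}, \ref{thm:peel} and~\ref{thm:basis}, the last with parameter $\delta/5$. Lemma~\ref{lem:BT} evaluates $H(\unif)$.
\end{proof}

If every answer differs from one fixed vector in at most $k$ coordinates, then $\Ex\sum_eu_e\le k$ for every $\mu$, and $H\le n\log(1+k)$ by concavity. Every such greedy problem therefore costs $O(n\log(k/\delta))$.

For disjoint groups, $p_e=1/n_i$ on group $i$, which gives the third row of Figure~\ref{fig:table}. For prefix maxima, the $i$-th item has $p_e\le1/i$, so $\sum_e\log(1+np_e)=O(n)$. For the worst case, cut the list into consecutive pairs, place later pairs above earlier ones, and order each pair at random. Then $u_e=1/2$ for all paired items, so $H=\Theta(n\log n)$. The next two results are proved in the appendix.

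\begin{corollary}\label{cor:mst}
Let $G$ be a connected multigraph with $n$ edges and with no loop or bridge. Let $s_e$ be the size of the larger of the parallel class and the series class of $e$, where two edges are in series if they form a cut. The minimum spanning tree of $G$ has complexity $\Theta\big(n\log(1/\delta)+\sum_e\log(n/s_e)\big)$, both in the worst case and on a uniformly random order.
\end{corollary}

\begin{corollary}\label{cor:sky}
Consider $n\ge4$ points whose attributes are all known except one. The unknown attribute has distinct values and is accessed by noisy comparisons. Let $S_e$ be the set of points that are at least as good as $e$ in every known attribute, and assume that $S_e=\{e\}$ for at most $n/\log n$ points. If the unknown attribute is in uniformly random order, the optimal average cost of a $\delta$-correct skyline algorithm is $\Theta\big(n\log(1/\delta)+\sum_e\log(n/|S_e|)\big)$.
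\end{corollary}

\begin{remark}
Theorem~\ref{thm:main}(i) fails for arbitrary $F$. Let $\mathcal C$ be a maximal set of orders, no two of which are within two single-item moves of each other. Then $|\mathcal C|\ge n!/n^4$. Put $F(x)=x$ on $\mathcal C$ and $F(x)=\bot$ elsewhere. Counting outputs shows that $\Omega(n\log n)$ comparisons are needed, even without noise. An order outside $\mathcal C$ is one move away from at most one member of $\mathcal C$, and at most two items can make that move. Hence $\Ex\sum_eu_e\le2$ for every $\mu$, and $H=O(n)$.
\end{remark}

\section{Conclusion and Open Problems}

For greedy problems, the complexity under noise is governed by how much doubt about the answer remains when a single item is hidden. This holds for each problem separately, and higher confidence adds only a term $\Theta(n\log(1/\delta))$.

Several questions remain. We do not know whether $H$ can be approximated, or the optimal worst-case cost attained, in polynomial time for set maxima. We also do not know whether distributions with independent weights attain $H$ up to a constant factor. Finally, our upper bounds concern one unknown order. They do not cover skylines with several noisy attributes, and a comparable formula for problems on several orders would be of interest.

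\section*{Appendix: Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
If $m\le r$, return all the items. Otherwise split them into $\lceil m/r\rceil$ sets of size at most $r$. In round $i=1,2,\dots$, pair up the current sets, leaving at most one unpaired. Sort the union of each pair with error $\eta/(r2^i)$, and replace it by its greedy basis in the reported order. Return the last remaining set. The number of queries is
\[
\sum_{i\ge1}O\Big(\frac{m}{r2^i}\cdot r\log\frac{r2^i}{\eta}\Big)=O\Big(m\log\frac r\eta\Big).
\]
An item of the true greedy basis belongs to the greedy basis of every subset that contains it. It can therefore be lost only if one of its own sorts fails, which has probability at most $\eta/r$. There are at most $r$ such items.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:peel}]
For $i=1,2,\dots$, run \alg{Peel} with parameter $\delta/8^{i+1}$, and abandon the attempt after $2^in\log(1/\delta)$ queries. Return the output of the first completed attempt. Attempt $i$ contains a failed call with probability at most $\delta8^{-i}$, so this algorithm is $\delta$-correct.

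Let $R=n\log(1/\delta)+\sum_e\log q_e(x)$. Without a failed call, attempt $i$ needs $O(R+ni)$ queries. There is an index $i_0$, with $2^{i_0}n\log(1/\delta)=O(R)$, from which on this is within the limit. For $i\ge i_0$, attempt $i+1$ takes place with probability at most $8^{-i}$. The expected total is therefore $O(R)$.
\end{proof}

\section*{Appendix: Evaluating the Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:BT}]
The label of $e$ is an entry of its profile, at a uniform index independent of the profile. So $\Ex q_e\le np_e$, and the upper bound follows from Jensen's inequality.

For the lower bound, let $s\ge1$ be the least integer with $\Pr[q_e\le s]\ge0.9$. Then $\Pr[q_e\ge s]\ge0.1$. It suffices to prove $np_e\le5s$, since~\eqref{eq:conc} then gives
\[
\Ex\log(1+q_e)\ge\tfrac1{10}\log(1+np_e/5)\ge\tfrac1{50}\log(1+np_e).
\]
The claim is clear if $s\ge n/2$, so assume $s\le(n-1)/2$. We use the argument of Bollob\'as and Thomason~\cite{BT87}.

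Let $a$ be a median of $c_s$. By~\eqref{eq:flat}, $c_s=c_{n-1-s}$ with probability at least $0.9$. Hence $\Pr[c_s>a]\le0.5$ and $\Pr[c_{n-1-s}<a]\le0.6$. For $js\le n-1$, a uniform $js$-subset of $E\setminus\{e\}$ can be generated so as to contain $j$ independent uniform $s$-subsets. Monotonicity of $h_e$ then gives
\[
\Pr[c_{js}>a]\le0.5^j,\qquad\Pr[c_{n-1-js}<a]\le0.6^j.
\]
The profile is non-increasing, so the expected number of its entries that differ from $a$ is at most $s\sum_{j\ge0}(0.5^j+0.6^j)=4.5s$. This expectation equals $n\Pr[v_e\ne a]$, which is at least $np_e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mst}]
Place lighter edges above heavier ones, and apply Theorem~\ref{thm:main} to the graphic matroid. An edge is in the tree only if it is the top of its parallel class, and is outside the tree only if it is the bottom of its series class. So $p_e\le1/s_e$, which gives the upper bound.

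For the lower bound, fix any order $\sigma$. Graphic matroids and their duals are regular, and in a regular matroid a set of rank $r$ meets at most $r(r+1)/2$ parallel classes~\cite{Hel57}. By~\eqref{eq:rank}, the edges with $q_e(\sigma)=r$ are thus covered by $(r+1)(r+2)$ parallel or series classes. On each class the sum of $1/s_e$ is at most $1$. Consequently
\[
\sum_e\frac1{q_e^4s_e}\le\sum_{r\ge1}\frac{(r+1)(r+2)}{r^4}=O(1).
\]
Since $\log(n/s_e)\le4\log q_e+n/(q_e^4s_e)$, averaging over $\sigma$ gives $\sum_e\log(n/s_e)\le4H(\unif)+O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sky}]
A point $e$ is on the skyline exactly when it is the maximum of $S_e$ in the unknown attribute. The points with $S_e=\{e\}$ contribute $O(n)$ to each of the sums below.

For the upper bound, solve set maxima for the family $(S_e)_e$, after deleting inert points. If $e\in S_f$ then $S_e\subseteq S_f$, so the label of $e$ is positive exactly when $e$ is the maximum of $S_e$. Thus $p_e=1/|S_e|$ whenever $|S_e|\ge2$, and Theorem~\ref{thm:main}(ii) applies.

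For the lower bound, let $F$ be the skyline. If $|S_e|\ge2$, the membership of $e$ in the skyline is a non-constant, non-increasing function of the set of points above $e$. Guessing $F$ is no easier than guessing this bit. Lemma~\ref{lem:BT}, applied to the bit, gives $\Ex\log(1+nu_e)\ge\frac1{50}\log(1+n/|S_e|)$. There are at least $n/2$ such points, and in every order each of them can be moved so as to change $F$. Both parts of Theorem~\ref{thm:lower} now give the claim.
\end{proof}

\end{document}
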